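# A CODING THEOREM FOR LANGUAGE IDENTIFICATION WITH COLOR TRACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many distinct examples, presented in an adversarial order, are needed to identify a language when every prefix of every example carries one of $k$ colors. There is an elementary obstruction: a sample with $s$ distinct prefixes can distinguish at most $k^s$ languages. We show that this is essentially the only obstruction, for every countable collection, once $k$ reaches the alphabet size $q$. Suppose target-dependent sample bounds $d(L)$ satisfy the counting bound with some base smaller than $k$. If $k>q$, there is a coloring under which any $O(d(L))$ distinct examples identify $L$. If $k=q$, then $\widetilde O(d(L)^3)$ examples suffice, and a quadratic overhead can be necessary. If $k<q$, no function of $d(L)$ suffices in general. As a consequence, we characterize the collections that are uniformly identifiable with a finite palette, answering a question of Mehrotra et al. (2026). Over a binary alphabet, this determines the optimal palette to within one color. We also obtain an Occam's razor for Gold's model. With $q+1$ colors, any $O(m)$ distinct examples identify a target that has an $m$-bit description. With $q$ colors, the worst-case number lies between $\Omega(m^2)$ and $O(m^3)$, and with fewer colors it is exponential in $m$.

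## 1 INTRODUCTION

How many annotated examples does it take to learn a language? In the model of Gold (1967), an adversary enumerates an unknown member of a countable collection $\mathcal L$, and the learner's guesses must eventually be correct. Angluin (1980) determined when this is possible, and many natural collections fail her condition. Motivated by chain-of-thought data, recent work lets examples carry annotations. In the model of Charikar et al. (2026b), each language assigns a color to each prefix, and the learner sees the colors along every example.

Mehrotra et al. (2026) asked for a stronger guarantee: the learner must be correct once it has seen $d(L)$ distinct examples, whichever examples these are. This is *non-uniform* identification, and it is *uniform* when $d$ is constant. They showed that two trace colors make every countable collection non-uniformly identifiable. None of the other relaxations they studied does this.

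**From finite bounds to small bounds.** Their theorem does not control the size of $d(L)$. Let $x_1,x_2,\ldots$ list all strings, and let $L_i$ contain every string except $x_i$. Their scheme gives $L_i$ and $L_{i+1}$ the same colors on all strings shorter than $i$. It therefore needs a number of examples exponential in $i$, although $\log_2 i$ bits describe the target. They also showed that uniform identification can fail for every finite palette, and asked for which collections it succeeds. We address both issues.

- **Q1:** For a given collection and palette, which sample bounds are achievable? In particular, when is a constant bound achievable?
- **Q2:** How many examples are needed as a function of the description length of the target?

### 1.1 Our Contributions

Let $q$ be the alphabet size and $k$ the palette size. A sample $T$ with $\|T\|$ distinct prefixes can be colored in $k^{\|T\|}$ ways. Hence at most $k^{\|T\|}$ languages $L\supseteq T$ can have $d(L)\le |T|$. Our main result is a converse to this *counting bound*.

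**Informal Theorem 1** (Coding theorem; see Theorem 3.1)**.** *Suppose the counting bound holds with some $\lambda<k$ in place of $k$. Then $k$ colors achieve the bounds $O(d(L))$ if $k>q$, and $\widetilde O(d(L)^3)$ if $k=q$. The hidden constants depend only on $q,k,\lambda$.*

The hypothesis considers one sample at a time, whereas the coloring must work for all samples at once. The analogous converse is false when each example has a single color (Mehrotra et al., 2026, Proposition 3.11).

Let $\lambda(\mathcal L)$ be the infimum of the bases for which the counting bound holds with a constant $d$.

**Informal Theorem 2** (Uniform identification; see Theorem 3.2 and Proposition 3.4)**.** *A finite palette makes $\mathcal L$ uniformly identifiable if and only if $\lambda(\mathcal L)<\infty$. A palette of size $k\ge q$ succeeds if $k>\lambda(\mathcal L)$ and fails if $k<\lambda(\mathcal L)$. The restriction $k\ge q$ cannot be weakened.*

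The alphabet size also marks a transition in the answer to **Q2**.

**Informal Theorem 3** (Sample complexity; see Theorem 3.5)**.** *With $q+1$ colors, any $O(\log i)$ distinct examples identify the $i$-th language of any countable collection. This is optimal, and no smaller palette achieves it.*

| | $k>q$ | $k=q$ | $k<q$ |
|---|---|---|---|
| Worst-case cost of meeting counting bound $d$ | $O(d)$ | $\Omega(d^2)$, $\widetilde O(d^3)$ | no function of $d$ |
| Worst-case bound for the $i$-th language | $\Theta(\log i)$ | $\Omega(\log^2 i)$, $O(\log^3 i)$ | $\widetilde\Theta(i^{\log_k q-1})$ |

**Technical Overview.** Under random colors, the strings on which two languages have the same trace form a branching process with mean offspring $q/k$. This explains the transition at $k=q$, and it controls samples whose prefix trees are large. It does not control a *cluster*, by which we mean many examples that share a long prefix and differ only near their ends. Random colors reduce the candidates for each cluster to a list of constant size, but some lists retain two or more languages.

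We remove these collisions deterministically. We reserve blocks of $b=O(1)$ consecutive levels at geometrically increasing depths. At the top of a block, the remaining collisions form a graph whose components have $O(q^b)$ edges. Such a graph has chromatic number $O(q^{b/2})$, so a proper coloring fits into the $b$ reserved symbols. The blocks are sparse enough to preserve the branching-process estimates.

For $k>q$, we show that a large sample has either a large prefix tree or a cluster. For $k=q$, the process is critical and can survive for a long time. Here we use the fact that strings belonging to no cluster are exponentially sparse among strings of their length.

### 1.2 Further Related Work

**Identification with annotations.** Peng et al. (2026) study traces of machine computations. Charikar et al. (2026b) show that $q+1$ trace colors give identification in the limit, and Charikar et al. (2026a) show that one bit per example suffices for infinite languages. These guarantees concern eventual correctness. The closest work is Mehrotra et al. (2026). Our Lemma A.1 is a quantitative form of their Theorem 3.8, and our lower bounds use Plotkin-style averaging, as does their Proposition 3.11.

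**Coding and compression.** Witsenhausen (1976) related zero-error coding with side information to graph coloring. Resolving a short list with a little extra information is an idea from list decoding (Guruswami, 2003), and random labelings of trees underlie tree codes (Schulman, 1996). Lemma A.3 is a tree version of the Kac–Khasminskii moment argument. Corollary 3.6 parallels the Occam bound of Blumer et al. (1987), which concerns approximate learning from random examples.

## 2 PRELIMINARIES

Fix an alphabet $\Sigma$ of size $q\ge2$ and a palette $P$ of size $k\ge2$. A language is a nonempty subset of $\Sigma^*$. A collection $\mathcal L=\{L_1,L_2,\ldots\}$ is a countable set of languages, listed without repetition.

We regard $\Sigma^*$ as a tree rooted at the empty string $\varepsilon$, with the strings of length $h$ forming level $h$. For a finite nonempty $T\subseteq\Sigma^*$, let $\mathrm{Pre}(T)$ be the set of prefixes of its strings, and let $\|T\|=|\mathrm{Pre}(T)|$. Thus $|T|\le\|T\|$ and $\|uT\|=|u|+\|T\|$.

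**Definition 1** (Trace colorings; Charikar et al., 2026b)**.** *A scheme assigns a function $\mathrm{tr}_L:\Sigma^*\to P$ to each $L\in\mathcal L$. The trace of $x$ under $L$ is the sequence of values of $\mathrm{tr}_L$ on the prefixes of $x$, from $\varepsilon$ to $x$.*

The identifier and the adversary both know the scheme. The adversary chooses $L\in\mathcal L$ and enumerates all its strings, with repetitions allowed, together with their traces under $L$. The identifier guesses a language after each example. We impose no computational restrictions.

**Definition 2** (Achievable thresholds; after Mehrotra et al., 2026)**.** *A scheme achieves $d:\mathcal L\to\{1,2,\ldots\}$ if some identifier, on every enumeration of every $L\in\mathcal L$, is correct in all sufficiently late rounds and in every round in which it has seen at least $d(L)$ distinct strings. The collection is uniformly identifiable with $k$ colors if some $k$-color scheme achieves a constant function.*

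Let $\mathrm{Ag}(L,L')$ be the prefix-closed set of strings having the same trace under $L$ and $L'$. Write $B(L,L')=L\cap L'\cap\mathrm{Ag}(L,L')$.

## 3 OUR RESULTS

### 3.1 Characterization of Achievable Thresholds

**Definition 3** (Ambiguity rate)**.** *For $d:\mathcal L\to\{1,2,\ldots\}$ and finite nonempty $T$, let*
$$N_d(T)=\bigl|\{L\in\mathcal L: T\subseteq L,\ d(L)\le|T|\}\bigr|,\qquad \lambda(\mathcal L,d)=\sup_T N_d(T)^{1/\|T\|}.$$
*Let $\lambda(\mathcal L)$ be the infimum of $\lambda(\mathcal L,d)$ over constant functions $d$.*

These quantities may be infinite, and they do not refer to any coloring. The following theorem is proved in Appendix A.2.

**Theorem 3.1** (Coding theorem)**.** *If a $k$-color scheme achieves $d$, then $\lambda(\mathcal L,d)\le k$. Conversely, let $k\ge q$ and $1\le\lambda<k$. There is an integer $C=C(q,k,\lambda)$ such that, whenever $\lambda(\mathcal L,d)\le\lambda$, some $k$-color scheme achieves*

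1. *the thresholds $C\,d(L)$, if $k>q$;*
2. *the thresholds $C\lceil d(L)\log_2(2d(L))\rceil^3$, if $k=q$.*

### 3.2 Characterization of Uniform Identification

Applying Theorem 3.1 to constant functions gives the following.

**Theorem 3.2.** *If $\mathcal L$ is uniformly identifiable with $k$ colors, then $k\ge\lambda(\mathcal L)$. If $k>\lambda(\mathcal L)$ and $k\ge q$, then it is uniformly identifiable with $k$ colors. In particular, some finite palette suffices if and only if $\lambda(\mathcal L)<\infty$.*

Over a binary alphabet, this decides every palette size $k\ge2$ except $k=\lambda(\mathcal L)$. The rate alone cannot decide that case.

**Remark 3.3** (Both outcomes occur at equality)**.** Fix $a\in\Sigma$ and let $T_n=\{a^{n^2},\ldots,a^{n^2+n}\}$. For each $n\ge1$, form $M_n$ languages by adding to $T_n$ an infinite set of strings outside $a^*$. Take all the added sets to be pairwise disjoint. Every set $T$ shared by two languages lies in some $T_n$, and then $n^2<\|T\|\le n^2+n+1$. Hence both $M_n=k^{n^2}$ and $M_n=k^{n^2+n+1}+1$ give $\lambda(\mathcal L)=k$. In the first case, assigning distinct traces to $a^{n^2}$ achieves threshold one. In the second, the sets $T_n$ violate the counting bound for every constant threshold.

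Below the alphabet size, even a bounded number of candidates per sample is insufficient (see Appendix A.3).

**Proposition 3.4.** *Let $2\le k<q$. There are an integer $t$ and a collection of infinite languages in which any $t$ strings lie together in fewer than $t$ languages, but which is not uniformly identifiable with $k$ colors.*

Every collection with this intersection property has $\lambda(\mathcal L)\le\inf_{d\ge t}t^{1/d}=1$, so $q$ colors suffice for it. The proposition also shows that Theorem 3.1 has no analogue for $k<q$, whatever function of $d$ is allowed.

### 3.3 Sample Complexity of Non-Uniform Identification

Our last theorem is proved in Appendix A.4. Its constants depend only on $q$ and $k$.

**Theorem 3.5.** *Let $\alpha=\log_k q-1$. Every collection has a $k$-color scheme achieving*
$$d(L_i)=\begin{cases}O(\log(2i))&k>q,\\ O(\log^3(2i))&k=q,\\ O(i^{\alpha}\log(2i))&k<q.\end{cases}$$
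*Conversely, let $\Sigma^*=\{x_1,x_2,\ldots\}$ and $L_i=\Sigma^*\setminus\{x_i\}$. For this collection, every $d$ achieved with $k$ colors satisfies*
$$\max_{i\le N}d(L_i)=\begin{cases}\Omega(\log N)&k>q,\\ \Omega(\log^2N)&k=q,\\ \Omega(N^{\alpha})&k<q.\end{cases}$$

The thresholds $d(L_i)=1+\lfloor2\log_2i\rfloor$ satisfy $\lambda(\mathcal L,d)\le\sqrt2$ for every collection. Thus the overhead in Theorem 3.1 cannot be reduced to $o(d^2)$ when $k=q$.

If we order the nonempty recursively enumerable languages by the lengths of their shortest programs, a language with an $m$-bit program has index below $2^{m+1}$. This gives an Occam bound.

**Corollary 3.6.** *There is a single scheme with $q+1$ colors under which every nonempty recursively enumerable language with a program of $m\ge1$ bits is identified, among all recursively enumerable languages, from any $O(m)$ distinct examples.*

## 4 CONCLUSION

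For palettes larger than the alphabet, counting determines the achievable sample bounds up to a constant factor, apart from the case of equality. For uniform identification, a palette of the same size as the alphabet already suffices for such a characterization.

We have not determined the optimal exponent at $k=q$, which lies between two and three, and a logarithmic gap remains for $k<q$. Our schemes come from the probabilistic method and depend on the collection, although Corollary 3.6 serves all collections of recursively enumerable languages at once. Explicit schemes with efficient identifiers remain to be found.

## A FULL PROOFS

### A.1 Three Lemmas

We first reduce identification to a condition on pairs.

**Lemma A.1.** *A scheme achieving $d$ satisfies, for all distinct $L,L'$,*
$$|B(L,L')|<\max\{d(L),d(L')\}.\tag{1}$$
*Conversely, call $L$ small if $|L|<d(L)$. Suppose that $N_d(T)<k^{\|T\|}$ for all $T$, and that a $k$-color scheme satisfies (1) whenever neither language is small. Then some $k$-color scheme achieves $d$.*

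*Proof.* If (1) fails, the adversary can present $\max\{d(L),d(L')\}$ strings from $B(L,L')$. The resulting sequence begins an annotated enumeration of either language, so the identifier would have to output both.

For the converse, consider a small language $L$. The $N_d(L)$ languages $L'\supseteq L$ with $d(L')\le|L|$ are not small. Since $N_d(L)<k^{\|L\|}$, we can recolor $L$ so that it differs from each of them somewhere on $\mathrm{Pre}(L)$. Do this for every small language.

Given a sample $S$, output a language $L$ that is consistent with $S$ and its traces and has $d(L)\le|S|$, if one exists. It is unique by (1). Otherwise output $S$ if $S\in\mathcal L$, and an arbitrary language if not.

A target that is not small eventually reaches its threshold and is output from then on. For a small target, the threshold requirement is vacuous and eventually $S=L$. The recoloring then excludes the first rule, so the second rule outputs $L$. □

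The next lemma finds a compact group of strings in any large sample.

**Lemma A.2.** *Let $g,D$ be positive integers and let $T$ be finite with $|T|\ge gD$. There are a string $u$ and a set $W$ such that $uW\subseteq T$, $|W|=D$, and $\|W\|\le3\|T\|/g$.*

*Proof.* A depth-first walk around $\mathrm{Pre}(T)$ takes fewer than $2\|T\|$ steps. Order $T$ by first visit and take $g$ disjoint groups of $D$ consecutive strings. Some group is visited within a segment of at most $2\|T\|/g$ steps. That segment spans a connected subtree with at most $1+2\|T\|/g\le3\|T\|/g$ nodes. Let $u$ be its top node, and write the group as $uW$. □

Now suppose that each node at level $h$ is independently *open* with probability $p_h>0$. Let $\mathcal C$ be the set of strings all of whose prefixes are open. Define
$$\pi(x\mid y)=\Pr(x\in\mathcal C\mid y\in\mathcal C)=\prod_{g<h\le|x|}p_h,$$
where $g$ is the length of the longest common prefix of $x$ and $y$.

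**Lemma A.3.** *Let $V>0$, and for each string $y$ let $X_y$ be a set with $\sum_{x\in X_y}\pi(x\mid y)\le V$. Put $x_0=\varepsilon$. The expected number of sequences $x_1,\ldots,x_s\in\mathcal C$ with $x_j\in X_{x_i}$ for all $0\le i<j\le s$ is at most $(sV)^s$. In particular, if all $X_y$ equal $X$, then*
$$\Pr\bigl(|X\cap\mathcal C|\ge2sV\bigr)\le2^{-s}.$$

*Proof.* We have $\Pr(x_1\in\mathcal C)\le\pi(x_1\mid\varepsilon)$. For $j\ge2$,
$$\Pr(x_j\in\mathcal C\mid x_1,\ldots,x_{j-1}\in\mathcal C)=\max_{1\le i<j}\pi(x_j\mid x_i)\le\sum_{1\le i<j}\pi(x_j\mid x_i).$$
For fixed earlier strings, the sum over permitted $x_j$ is therefore at most $sV$. Summing successively over $x_s,\ldots,x_1$ proves the first claim. The second is Markov's inequality applied to $|X\cap\mathcal C|^s$. □

### A.2 Proof of the Coding Theorem

*Proof of Theorem 3.1.* We construct the scheme, analyze the two ranges of $k$, and finish with necessity.

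**Part 1 (Sufficiency: construction).** Assume that $N_d(T)\le\lambda^{\|T\|}$ for all $T$. Every constant below depends only on $q,k,\lambda$.

*Counting languages.* A set $W$ with $\|W\|=s$ is specified by listing, for each node of its prefix tree in breadth-first order, its children and whether it belongs to $W$. So there are at most $2^{(q+1)s}$ such sets. Put $A=2^{q+2}\lambda$. Summing the hypothesis over sets $vW$ gives, for every string $v$ and real $s\ge0$,
$$\bigl|\{L:\ vW\subseteq L\text{ for some }W\text{ with }|W|\ge d(L),\ \|W\|\le s\}\bigr|\le\lambda^{|v|}A^s.\tag{2}$$
Choose $\delta\in(0,1]$ such that $\mu:=\lambda A^\delta<k$. Let $\mathcal N(v)$ be the set in (2) with $s=\delta|v|$. Then $|\mathcal N(v)|\le\mu^{|v|}$.

*Reserved levels.* Choose $\nu\in(\mu,k)$, an integer $r\ge2$ with $q\nu(\mu/\nu)^r\le1/2$, and an integer $b$ with $q^{b/2}\ge r$. If $k>q$, choose an integer $H$ with $q^H<k^{H-b}$. If $k=q$, put $H=b$.

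Define $n_{j+1}=\lceil(1+\delta/4)n_j\rceil$. Take the integer $n_1\ge2b+2$ so large that, for all $j$,
$$n_{j+1}-n_j\ge H+b\qquad\text{and}\qquad k^{n_j-jb}\ge\nu^{n_j}.$$
This is possible because $n_j\ge n_1(1+\delta/4)^{j-1}$. Block $j$ consists of the levels $n_j-b+1,\ldots,n_j$. Levels in a block, and their nodes, are *reserved*. All others are *free*.

*Random colors.* Draw independent uniform colors $\gamma_L(u)\in P$ for all $L$ and $u$. Let $\mathcal E$ be the following event: for every $j$ and every $v\in\Sigma^{n_j}$, no $r$ languages in $\mathcal N(v)$ have the same $\gamma$-colors on all free prefixes of $v$. There are at least $n_j-jb$ such prefixes, so
$$\Pr(\mathcal E^c)\le\sum_j\bigl(q\mu^r\nu^{-(r-1)}\bigr)^{n_j}\le\sum_j2^{-n_j}\le\tfrac14 .$$

*Repair.* For $w\in\Sigma^{n_j-b}$, partition $\mathcal L$ into classes according to the $\gamma$-colors on the free prefixes of $w$. Form a graph $G_w$ by joining two languages in the same class if both belong to $\mathcal N(v)$ for some $v\in w\Sigma^b$.

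On $\mathcal E$, each class spans at most $q^b\binom r2$ edges. A graph with chromatic number $\chi$ has at least $\binom\chi2$ edges, so
$$\chi(G_w)\le rq^{b/2}\le q^b\le k^b.$$
By a fixed rule depending only on $G_w$, choose a proper coloring $L\mapsto\sigma_L(w)\in P^b$. Use a constant map if none exists.

Put $\ell(D)=0$ if $k>q$, and $\ell(D)=D\log_2(2D)$ if $k=q$. Whenever $n_j\ge\ell(d(L))$, set
$$\mathrm{tr}_L(wy)=\sigma_L(w)_{|y|}\qquad\bigl(w\in\Sigma^{n_j-b},\ 1\le|y|\le b\bigr).$$
At every other node, set $\mathrm{tr}_L(u)=\gamma_L(u)$.

**Claim** (Clusters are separated)**.** *Assume $\mathcal E$. Let $L\ne L'$ and $D=\max\{d(L),d(L')\}$. If*
$$uW\subseteq L\cap L',\quad |W|\ge D,\quad \|W\|\le\delta|u|/4,\quad |u|\ge\max\{n_1,2\ell(D)\},$$
*then $u\notin\mathrm{Ag}(L,L')$.*

To prove the claim, choose $j$ with $n_j\le|u|<n_{j+1}$ and write $u=vy$ with $|v|=n_j$. Since $|u|<(1+\delta/4)n_j$, we have $\|yW\|\le\delta n_j/4+\delta|u|/4\le\delta n_j$. Hence $L,L'\in\mathcal N(v)$. Also $n_j\ge|u|/2\ge\ell(D)$, so both languages use their repair words in block $j$.

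Let $w$ be the prefix of $v$ of length $n_j-b$. Either the languages differ on a free prefix of $w$, or they are adjacent in $G_w$ and their repair words differ. In both cases their traces on $v$ differ, which proves the claim.

*Reduction to one pair.* The thresholds we seek are at least $d$, so they satisfy the strict counting hypothesis of Lemma A.1. By that lemma, it suffices to bound $|B(L,L')|$ for languages with $|L|\ge d(L)$ and $|L'|\ge d(L')$. For such languages, define
$$\tau(L)=\min\{\|T\|:T\subseteq L,\ |T|=d(L)\}.$$
For a pair, write $D=\max\{d(L),d(L')\}$ and $\tau=\max\{\tau(L),\tau(L')\}$. Then
$$\|T\|\ge\tau\quad\text{for every }T\subseteq L\cap L'\text{ with }|T|=D.\tag{3}$$

By (2) with $v=\varepsilon$, at most $A^{2s}$ pairs have $\tau=s$. Choose an integer $\kappa$ with $2^\kappa\ge9A^2$. The sum of $2^{-\kappa\tau}$ over all pairs is then at most $1/8$. We will exclude at most two events of probability at most $2^{-\kappa\tau}$ for each pair. With probability at least $1/2$, the event $\mathcal E$ holds and none of the excluded events occurs.

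Fix a pair, named so that $d(L)=D$. Call a level *exempt* if it lies in a block with $n_j\ge\ell(D)$. Declare $u$ open if its level is exempt or $\mathrm{tr}_L(u)=\mathrm{tr}_{L'}(u)$.

The nodes are open independently, with $p_h=1$ on exempt levels and $p_h=1/k$ elsewhere. This is immediate for the free nodes. Now condition on all $\gamma$-colors of free nodes and on $\gamma_{L'}$, which determines $\mathrm{tr}_{L'}$. At the reserved nodes that are not exempt, $\mathrm{tr}_L=\gamma_L$ is still independent and uniform. The resulting set $\mathcal C$ contains $\mathrm{Ag}(L,L')$.

**Part 2 (Sufficiency when $k>q$).** We first show that $\mathbb E e^{\theta|\mathcal C|}\le2$ for a constant $\theta>0$. Delete all levels from some multiple of $H$ onward. Let $Y_h$ be the size of the open subtree grown downward from a given node at level $h$, with $Y_h=0$ if that node is closed. Then $\phi_h=\mathbb Ee^{\theta Y_h}-1$ satisfies
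$$\phi_h=p_h\bigl(e^\theta(1+\phi_{h+1})^q-1\bigr),$$
and it vanishes at the first deleted level.

Composing this recursion over $H$ consecutive levels gives one of finitely many smooth functions $F(\theta,\phi)$, each increasing in $\phi\ge0$. At most $b$ of those levels are reserved. Hence
$$F(0,0)=0,\qquad \partial_\phi F(0,0)\le q^Hk^{b-H}<1.$$
Choose $\phi^*\in(0,1]$ with $F(0,\phi^*)<\phi^*$ for all these functions. By continuity, there is $\theta>0$ with $F(\theta,\phi^*)\le\phi^*$ for all of them. Induction gives $\phi_0\le1$, and monotone convergence removes the truncation.

Thus there is a constant $K$ such that $|\mathcal C|\le K\tau$, except with probability $2^{-\kappa\tau}$. Assume this bound and $\mathcal E$, and let $T=B(L,L')$. Suppose that $|T|\ge gD$, where
$$g=\lceil\max\{24K/\delta,\ 2Kn_1\}\rceil.$$
Since $\mathrm{Pre}(T)\subseteq\mathcal C$, we have $g\le\|T\|\le K\tau$, and so $\tau\ge2n_1$. Lemma A.2 gives $uW\subseteq T$ with $|W|=D$ and $\|W\|\le\delta\tau/8$. By (3),
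$$|u|\ge\tau-\|W\|\ge\tau/2\ge n_1,$$
and therefore $\|W\|\le\delta|u|/4$. The claim gives $u\notin\mathrm{Ag}(L,L')$, contradicting $uW\subseteq T$. Hence $|B(L,L')|<gD$, as required.

**Part 3 (Sufficiency when $k=q$).** Set
$$C_1=\lceil64\kappa/\delta\rceil,\qquad s=C_1D^2,\qquad M=C_0\ell(D),\qquad n_*=\max\{M,\tau/(2D)\},$$
where the constant $C_0\ge\max\{2n_1,16/\delta\}$ is fixed below. We divide $B(L,L')$ into four parts.

*(a) Strings shorter than $M$.* An exempt level below $M$ lies in a block with $\ell(D)\le n_j<2C_0\ell(D)$. There are $O(1)$ such blocks, and hence $E=O(1)$ such levels. Let $X$ be the set of all strings shorter than $M$. Grouping $x$ by its length $n$ and by the length $g$ of its common prefix with $y$ gives
$$\sum_{x\in X}\pi(x\mid y)\le\sum_{0\le g\le n<M}q^{n-g}q^{E-(n-g)}=O(M^2).$$
Apply Lemma A.3 with moment $\kappa\tau$. For a constant $K$, we get $|X\cap\mathcal C|\le K\tau M^2$, except with probability $2^{-\kappa\tau}$.

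Assume this bound, and put $T=B(L,L')\cap X$. Either $|T|<\lceil6KM^2\rceil D$, or Lemma A.2 gives $uW\subseteq T$ with $|W|=D$ and $\|W\|\le\tau/2$. In the second case, (3) gives $\tau\le M+\tau/2$, so $|T|\le K\tau M^2\le2KM^3$. In both cases $|T|=O(M^3)$.

*(b) Strings with length in $[M,n_*)$.* Each of these strings has fewer than $\tau/D$ prefixes. By (3), fewer than $D$ of them lie in $L\cap L'$.

For the remaining strings, let $t(n)=\lfloor\delta n/(16D)\rfloor$. Given $x\in L\cap L'$ of length $n\ge n_*$, let $\hat x$ be its prefix of length $n-t(n)$. Call $x$ *crowded* if at least $D$ strings of $L\cap L'$ of length at most $n$ have $\hat x$ as a prefix. Otherwise call it *isolated*. These notions do not depend on the colors.

*(c) Crowded strings.* If $x$ is crowded, then $\hat xW\subseteq L\cap L'$ for some $W$ with $|W|=D$ and
$$\|W\|\le1+Dt(n)\le\delta n/8\le\delta|\hat x|/4.$$
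Moreover, $|\hat x|\ge M/2\ge\max\{n_1,2\ell(D)\}$. On $\mathcal E$, the claim shows that $x\notin B(L,L')$.

*(d) Isolated strings.* Let $X_y$ be the set of isolated $x$ for which $\hat x$ is not a prefix of $y$. Let $R(n)$ be the number of reserved levels up to $n$. Since the blocks are geometrically spaced, there is a constant $a$ with $q^{R(n)}\le n^a$ for all $n\ge2$.

Consider the strings $x\in X_y$ of length $n$ whose longest common prefix with $y$ has length $g$. Necessarily $g<n-t(n)$. There are at most $q^{n-t(n)-g}$ choices of $\hat x$, and each accounts for fewer than $D$ isolated strings of length $n$. Each such $x$ has $\pi(x\mid y)\le n^aq^{-(n-g)}$. Summing over $g$ and $n$ gives
$$\sum_{x\in X_y}\pi(x\mid y)\le\sum_{n\ge n_*}Dn^{a+1}q^{-t(n)}\le V:=\sum_{n\ge n_*}2Dn^{a+1}2^{-\delta n/(16D)}.$$

For $n\ge M$, put $z=n/D$. Then $z\ge C_0$ and $D\le2^{z/C_0}$. Neither $a$ nor $C_1$ depends on $C_0$, so we can fix $C_0$ large enough that
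$$4sDn^{a+3}=4C_1D^{a+6}z^{a+3}\le2^{\delta z/32}$$
for all $D$ and all $n\ge M$. It follows that
$$sV\le\sum_{n\ge n_*}\frac{2^{-\delta n/(32D)}}{2n^2}\le2^{-\delta\tau/(64D^2)},$$
and hence $(sV)^s\le2^{-\kappa\tau}$. By Lemma A.3, except with probability $2^{-\kappa\tau}$, the set $\mathcal C$ contains no sequence of length $s$ of the kind counted there.

Any $sD$ isolated strings contain such a sequence. To see this, repeatedly choose a longest remaining string $x$ and discard the remaining strings that have prefix $\hat x$. Each step discards fewer than $D$ strings, so we can make $s$ choices. Listing them in reverse order gives the sequence. Thus, outside the exceptional event, $\mathcal C$ contains fewer than $sD=C_1D^3$ isolated strings.

Adding the four parts gives $|B(L,L')|=O(M^3)=O(D^3\log^3(2D))$. Lemma A.1 completes the proof of sufficiency.

**Part 4 (Necessity).** By (1), the languages counted by $N_d(T)$ color $\mathrm{Pre}(T)$ in distinct ways. Therefore $N_d(T)\le k^{\|T\|}$. □

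### A.3 Palettes Smaller than the Alphabet

*Proof of Proposition 3.4.* Choose $\eta>0$ with $q^{1-2\eta}>k$, and an integer $t>2/\eta$. For large even $n$, draw $q^n$ subsets of $\Sigma^n$, including each string in each subset independently with probability $p=q^{-\eta n}$.

The probability that some $t$ subsets share $t$ strings is at most $q^{2nt}p^{t^2}=o(1)$. By a Chernoff bound, the probability that some string lies in fewer than $q^np/2$ subsets is at most $q^ne^{-q^np/8}=o(1)$. For each sufficiently large even $n$, fix a choice that avoids both events.

Add to every chosen subset an infinite set of odd-length strings, with all the added sets pairwise disjoint. The resulting languages are distinct and infinite, and any $t$ strings lie together in fewer than $t$ of them.

Fix any $k$-color scheme. A string $x\in\Sigma^n$ has at most $k^{n+1}$ possible traces. For large $n$, it belongs to $a_x\ge q^np/2\ge2k^{n+1}$ languages. By Cauchy–Schwarz, at least
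$$a_x^2/k^{n+1}-a_x\ge a_x^2/(2k^{n+1})$$
ordered pairs of distinct languages have $x\in B(L,L')$. Sum over $x$ and average over the fewer than $q^{2n}$ pairs built from $\Sigma^n$. Some pair satisfies
$$|B(L,L')|\ge\frac{q^np^2}{8k^{n+1}}=\frac1{8k}\left(\frac{q^{1-2\eta}}k\right)^n.$$
This is unbounded, so (1) excludes every constant threshold. □

### A.4 Proof of the Sample Complexity Bounds

*Proof of Theorem 3.5.*

**Part 1 (Upper bounds).** For $k>q$, apply Theorem 3.1 to $d(L_i)=1+\lfloor2\log_2i\rfloor$, for which $N_d(T)\le2^{|T|/2}\le2^{\|T\|/2}$.

For $k\le q$, take $P=\mathbb Z/k\mathbb Z$ and write $i=\sum_hi_hk^h$ in base $k$. Draw independent uniform values $f_u(z)\in P$ for all strings $u$ and integers $z\ge0$. Define
$$\mathrm{tr}_{L_i}(u)=i_{|u|}+f_u\bigl(\lfloor i/k^{|u|+1}\rfloor\bigr).$$

Let $j<i$, let $i$ have $m$ digits, and let $e<m$ be the highest position at which their digits differ. At level $e$, the arguments of $f_u$ coincide and the digits differ, so the two colors differ at every node. At each level below $e$, the arguments differ, so the colors agree independently with probability $1/k$. Therefore $\mathrm{Ag}(L_i,L_j)$ is distributed as the part of $\mathcal C$ below level $e$, with $p_h=1/k$.

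Lemma A.3 applies with
$$V_m=\sum_{g=0}^{m-1}\ \sum_{h=0}^{m-1-g}(q/k)^h,\qquad s_m=(2\lceil\log_2k\rceil+2)m.$$
Since $\sum_mk^{2m}2^{-s_m}\le\sum_m4^{-m}<1$, some scheme has $|\mathrm{Ag}(L_i,L_j)|<2s_mV_m$ for all such pairs.

Set $d(L_i)=\lceil2s_mV_m\rceil$. Since $d(L_i)\ge m$, we have $N_d(T)<k^{|T|}\le k^{\|T\|}$. By Lemma A.1, $d$ is achievable. Finally, $V_m\le m^2$ when $k=q$, and $V_m=O((q/k)^m)=O(i^\alpha)$ when $k<q$.

**Part 2 (Lower bounds).** Fix a scheme for $L_i=\Sigma^*\setminus\{x_i\}$. Since $|B(L_i,L_j)|\ge|\mathrm{Ag}(L_i,L_j)|-2$, by (1) it suffices to find a large agreement set among the first $N$ languages. Assume $N$ is large, and put $m=\log_kN$.

If $k<q$, let $r=0$ and retain all $N'=N$ languages. If $k\ge q$, let $r$ be the largest integer with $q^r\le m/2$. There are fewer than $q^r$ strings shorter than $r$. We can therefore retain $N'\ge\sqrt N$ languages that color all these strings identically.

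Let $J=\lfloor\log_k(N'/2)\rfloor-1$. For $0\le j\le J$, a string of length $r+j$ has at most $k^{j+1}$ traces among the retained languages. By Cauchy–Schwarz, a uniformly random pair of distinct retained languages gives it the same trace with probability at least
$$\frac{N'/k^{j+1}-1}{N'-1}\ge\frac1{2k^{j+1}}.$$
Summing over strings shows that some pair satisfies
$$|\mathrm{Ag}(L,L')|\ge\frac{q^r}{2k}\sum_{j=0}^{J}(q/k)^j.$$

For $k\ge q$, we have $q^r>m/(2q)$ and $J=\Omega(m)$. The bound is then $\Omega(m)$ if $k>q$, and $\Omega(m^2)$ if $k=q$. For $k<q$, we have $J=m-O(1)$, so the last term of the sum gives $\Omega((q/k)^m)=\Omega(N^\alpha)$. □
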